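# Conditional Quantile Inference without Interpolation or Randomization: Upper and Lower Bounds on Distribution-Free Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional IDEAL interval of Kaplan (2012) interpolates between order statistics of the responses whose covariates fall in a window. Apart from smoothing bias, its coverage error is $O(1/\lambda)$, where $\lambda$ is the expected number of observations in the window. We show that far smaller errors are possible without interpolation. The window count is random, so rounding errors at neighboring sample sizes can be made to cancel. For iid data with a continuous response and a shrinking window, a single order statistic, whose rank is a fixed function of the count, bounds the window quantile with coverage error at most

$$\exp\{-(c_*-o(1))\lambda^{1/3}(\log\lambda)^{2/3}\},\qquad c_*=(9\pi^2/32)^{1/3}.$$

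At all but countably many nominal levels, $c_*$ is the best constant for nonrandomized, symmetric, monotone, asymptotically valid one-sided rules that use only the local responses. This lower bound is a worst case over response distributions and design densities, and it holds for infinitely many sample sizes along every regular bandwidth sequence. With bias of order $h^b$ in $d$ dimensions, the resulting error for the conditional quantile is $n^{-b/d}$ for one-sided intervals and $n^{-2b/d}$ for two-sided intervals, times explicit logarithmic factors. These rates, logarithms included, are optimal in the same sense, the two-sided rate for almost every quantile index. They are attained with polylogarithmically many local observations, and hence by long intervals.

## 1 Introduction

An interval between two order statistics covers a quantile with a probability that is the same for every continuous population. At a given sample size only finitely many such probabilities are available, and the nominal one is usually not among them. The standard remedies are to randomize between adjacent order statistics or to interpolate between them.

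Kaplan (2012) takes the second route to inference on a conditional quantile. His method keeps the responses whose covariates lie within distance $h$ of the point of interest, and applies to them the interpolated interval of Hutson (1999). Its coverage error has two sources. Smoothing bias grows with $h$, while the interpolation error is of order $1/\lambda$, with $\lambda\asymp nh^d$ the expected local sample size. Balancing them gives the optimal bandwidths and rates of his Theorem 3. We ask how small the second source can be made by changing the unconditional method, while keeping it deterministic.

Our strategy uses the fact that the local sample size is random. Coverage is an average over roughly $\sqrt\lambda$ neighboring sample sizes. We choose an integer rank for each size and carry its rounding error forward to larger sizes, so that the errors nearly cancel in the average. The ranks depend only on the quantile index and the nominal level. In particular, the design density need not be known or estimated.

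There are three results. Theorem 2 constructs ranks whose error for the window quantile is the one displayed in the abstract. It also shows that ranks within distance two of Hutson's fractional rank already give error $\exp(-c\lambda^{1/3})$. Theorem 3 shows that these one-sided bounds cannot be improved, outside a countable set of levels. It applies to the worst-case error of every asymptotically valid, symmetric, monotone rule based on the local responses, including interpolated rules. Theorem 4 adds the bias and derives the optimal overall rates in this class. The two-sided lower bounds exclude a null set of quantile indices.

Past work on deterministic refinements gives polynomial errors under smoothness of the density. For a sample of size $m$, Beran and Hall (1993) obtain $O(m^{-1})$ by interpolation. Ho and Lee (2005) calibrate this to $O(m^{-3/2})$, and Chen and Hall (1993) reach $O(m^{-2})$ with smoothed empirical likelihood. Goldman and Kaplan (2017), the published successor of Kaplan (2012), obtain $O(m^{-3/2}\log^3m)$ for a calibrated Hutson interval and transfer it to conditional quantiles. Bugni, Canay, and Kim (2026) study order statistic intervals based on nearest neighbors. Calonico, Cattaneo, and Farrell (2022) study optimal coverage error for conditional means, within a class of Wald intervals.

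Several ideas used here come from elsewhere.

- Averaging over a random total is known to smooth the coverage of discrete procedures; see Cousins, Hymes, and Tucker (2010).
- Carrying rounding errors forward is sigma-delta quantization (Daubechies and DeVore, 2003; Güntürk, 2003), and the use of outer filters for this purpose goes back at least to Gerzon and Craven (1989). The closest construction is that of Güntürk and Li (2023), who quantize Bernstein coefficients and obtain errors of any polynomial order.
- Our separation lemma is a relative of the subarc inequality of Borwein and Erdélyi (1997). The exponent $1/3$ arises through the same mechanism in trace reconstruction (De, O'Donnell, and Servedio, 2017; Nazarov and Peres, 2017).
- The countability argument is inspired by the theorem of Szegő (1922) on power series whose coefficients take finitely many values.

What we add is a construction and a lower bound with the same constant, for the single constant target required by a confidence level, together with their consequences for conditional quantiles.

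Section 2 describes the rules and the construction. Section 3 gives the conditional setup, and Section 4 the results. All proofs are in the appendices. We write CPE for coverage probability error, and $\Phi$, $\phi$, and $z_u$ for the standard normal distribution function, density, and $u$-quantile. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2 Order statistic theory

Fix a quantile index $p\in(0,1)$ and a nominal noncoverage probability $\alpha\in(0,1)$. Let $Y_{m:1}\le\dots\le Y_{m:m}$ be the order statistics of $m$ iid draws from a continuous $F$, with $Y_{m:0}=-\infty$ and $Y_{m:m+1}=\infty$. Let $S_{m,q}$ be a binomial$(m,q)$ variable and $B_m(k;q)=P(S_{m,q}\ge k)$. If $F(\xi)=q$, the interval $[Y_{m:l_m},Y_{m:k_m}]$ misses $\xi$ with probability

$$a_m(q)=B_m(k_m;q)+1-B_m(l_m;q).\tag{1}$$

**Definition 1 (rule, table).** A *rule* is a sequence of intervals $[T_m^-,T_m^+]$, $m\ge0$. The endpoints $T_m^-\le T_m^+$ are Borel maps from $\mathbb R^m$ to $[-\infty,\infty]$ that are symmetric in their arguments and nondecreasing in each. A rule is *one-sided* if every $T_m^-$ equals $-\infty$. A *table* is a rule of the form $[Y_{m:l_m},Y_{m:k_m}]$ with nonrandom integers $0\le l_m\le k_m\le m+1$.

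Let $\mathcal F$ be the set of distributions with a positive, infinitely differentiable density on $\mathbb R$. Write $\xi_F$ for the $p$-quantile of $F$.

**Definition 2 (level, tolerance).** A one-sided rule has *level* $\alpha$ if

$$\sup_{F\in\mathcal F}\left|P_F(T_m^+<\xi_F)-\alpha\right|\to0 .$$

It has *tolerance* $\kappa\in[0,1/2]$ if this supremum is also $O(m^{\kappa-1/2})$. A two-sided rule has level $\alpha$ if $P_F(T_m^+<\xi_F)$ and $P_F(T_m^->\xi_F)$ both tend to $\alpha/2$, uniformly over $\mathcal F$.

Tolerance measures accuracy conditional on the sample size. Every one-sided rule of level $\alpha$ has tolerance $1/2$.

Hutson's upper endpoint interpolates at the fractional rank $(m+1)u_h$, chosen so that a beta$((m+1)u_h,(m+1)(1-u_h))$ variable falls below $p$ with probability $\alpha$. This rank lies in $[k,k+1)$ when $B_m(k;p)\ge\alpha>B_m(k+1;p)$. Hutson's method is therefore a rule of tolerance zero.

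Our first lemma shows that, in the worst case over $F$, a rule is no more accurate than some table.

**Lemma 1.** *For every rule there are a table, a point $\xi$, and distributions $F_{j,q}\in\mathcal F$, indexed by large integers $j$ and by $q\in[0,1]$, with the following properties. The map $q\mapsto F_{j,q}$ is affine, and $F_{j,q}(\xi)=p+(1-1/j)(q-p)$. For each $m$ and $q$, as $j\to\infty$,*

$$P_{F_{j,q}}(T_m^+<\xi)\to B_m(k_m;q),\qquad P_{F_{j,q}}(T_m^->\xi)\to1-B_m(l_m;q).$$

*The table is one-sided if the rule is, and it inherits the rule's level and tolerance.*

We construct one-sided tables recursively. Suppose that for each $m\ge m_0$ we are given a real power series $H_m(z)=\sum_{j\ge0}H_{m,j}z^j$ with $H_{m,0}=1$, called a filter. Put $k_m=m+1$ for $m<m_0$. For $M=m_0,m_0+1,\dots$, set

$$
\begin{aligned}
w_M&=\sum_{m=m_0}^{M-1}v_mH_{m,M-m},\\
k_M&\in\arg\min_{0\le k\le M+1}|B_M(k;p)-\alpha-w_M|,\\
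v_M&=B_M(k_M;p)-\alpha-w_M.
\end{aligned}\tag{2}
$$

Here $v_M$ is the new rounding error, and $w_M$ is the correction carried over from smaller sizes. The error at size $M$ is

$$\epsilon_M=a_M(p)-\alpha=\sum_{m=m_0}^{M}v_mH_{m,M-m}.\tag{3}$$

With $H_m(z)=1-z$, each rounding error is subtracted from the next target. Our filters are much smaller than this one near $z=1$, which is the only region that matters after averaging over a random sample size.

## 3 Setup

We observe $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\mathbb R^d$. The target is $\theta=Q_{Y|X}(p;0)$, the conditional $p$-quantile at the origin.

**Definition 3 (local sample).** Given a norm on $\mathbb R^d$, let $C_h=\{x:\|x\|\le h\}$. Write $P_C=P(X\in C_h)$ and $\lambda=nP_C$. The local sample consists of the $N$ responses with $X_i\in C_h$. Let $F_h$ be the distribution of $Y$ given $X\in C_h$, and call its $p$-quantile the *window quantile*.

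The count $N$ is binomial$(n,P_C)$. Given $N$, the local responses are iid from $F_h$. As in Kaplan (2012), we apply an unconditional rule to them and report $[T_N^-,T_N^+]$.

Fix positive constants $h_0$, $b$, $c_B$, and $\underline f<\overline f$, with $\overline f\operatorname{vol}(C_{h_0})\le1$.

**Assumption A1.** The data are iid, and $Y$ has a continuous distribution. On $C_{h_0}$, $X$ has a density with values in $[\underline f,\overline f]$.

**Assumption A2.** $|F_h(\theta)-p|\le c_Bh^b$ for $0<h\le h_0$.

**Assumption A3.** The bandwidth $h=h_n$ is nonrandom and *regular*: for large $n$ it is nonincreasing and $nh_n^d$ is nondecreasing, with $h_n\to0$ and $nh_n^d\to\infty$.

**Remark (smoothness).** Lemma 2 of Kaplan (2012) bounds the distance from $\theta$ to the window quantile by $O(h^b)$. There $b=\min\{s_Q,s_X+1,2\}$, where $s_Q$ and $s_X$ measure the smoothness of the conditional quantiles and of the design density. With a bounded conditional density, this gives A2. We assume A2 directly, since our tables need no density for $Y$.

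The part of the CPE that is not due to bias is measured by

$$\mathrm{CPE}_0(n,P_C)=\sup_{F\in\mathcal F}\left|P_F\big(\xi_F\notin[T_N^-,T_N^+]\big)-\alpha\right|.$$

The probability averages over $N$. This is the worst-case error for the window quantile, and also for $\theta$ when $Y$ is independent of $X$. For a table it equals $|Ea_N(p)-\alpha|$, which is the error under every continuous response distribution.

## 4 Optimal CPE and bandwidth

### 4.1 Optimal CPE for the window quantile

Define

$$L(\lambda)=\lambda^{1/3}(\log\lambda)^{2/3},\qquad c(\kappa)=\left(9\pi^2\kappa^2/8\right)^{1/3},\qquad c_*=c(1/2)\approx1.405 .$$

**Theorem 2.** *Fix $p,\alpha\in(0,1)$. There are tables of level $\alpha$ with the following properties as $\lambda\to\infty$ and $P_C\to0$.*

*(i) For each $\kappa\in(0,1/2]$, a one-sided table of tolerance $\kappa$ satisfies*

$$\mathrm{CPE}_0\le\exp\{-(c(\kappa)-o(1))L(\lambda)\}.$$

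*(ii) A one-sided table of tolerance zero satisfies $|k_m-(m+1)u_h|\le2$ for all large $m$, and eventually $\mathrm{CPE}_0\le\exp(-c\lambda^{1/3})$. The constant $c>0$ is absolute.*

*(iii) A two-sided table satisfies*

$$|Ea_N(p)-\alpha|+|Ea_N'(p)|\le\exp\{-(c_*-o(1))L(\lambda)\}.$$

The derivative in (iii) is with respect to $q$ in (1). Controlling it removes the term that is linear in the bias from the two-sided CPE, for every $p$.

For the converse, fix a bandwidth sequence satisfying A3. Say that a rule *attains* a function $W$ if

$$\mathrm{CPE}_0(n,P_C)\le e^{-W(\lambda)}$$

for all large $n$ and all $P_C=f\operatorname{vol}(C_{h_n})$ with $f\in[\underline f,\overline f]$. The table in Theorem 2(i) attains $cL$ for every $c<c(\kappa)$.

**Theorem 3.** *There is a Lebesgue null set $\mathcal N\subset(0,1)$, and for each $p$ a countable set $\mathcal E_p$, with the following property. Let A3 hold, and consider any rule of level $\alpha\notin\mathcal E_p$.*

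*(i) If the rule is one-sided with tolerance $\kappa\in(0,1/2]$, it does not attain $cL$ for any $c>c(\kappa)$. In particular, no one-sided rule of level $\alpha$ attains $cL$ with $c>c_*$.*

*(ii) If it is one-sided with tolerance zero, it does not attain $C\lambda^{1/3}$ for some finite $C$ depending on the rule.*

*(iii) If it is two-sided and $p\notin\mathcal N$, it does not attain $9L$.*

Together, the two theorems give the exact tradeoff between conditional and unconditional accuracy at these levels. Allowing a one-sided error of $O(N^{\kappa-1/2})$ given the count, with $\kappa>0$, permits the constant $c(\kappa)$ and no larger one.

**Remark (exceptional levels exist).** Take $p=\alpha=1/2$. Use $k_m=(m+1)/2$ for odd $m$. For $m=2j$, use $k_m=j$ when $j$ is even and $k_m=j+1$ when $j$ is odd. With $U$ uniform on $[0,2\pi]$, this gives $a_m(p)-\alpha=\frac12E(i\cos U)^m$. Hence

$$|Ea_N(p)-\alpha|=\tfrac12\left|E(1-P_C+iP_C\cos U)^n\right|\le\tfrac12e^{-\lambda(1-P_C)}.$$

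The set $\mathcal E_p$ therefore cannot be omitted from Theorem 3.

**Remark (a fixed population).** For a table, the lower bounds also hold at a single design density. For large $n_0$, consider the values of $f$ at which the forbidden inequality holds for all $n\ge n_0$. They form a closed set, and Theorem 3 applied to subintervals shows that it has empty interior. By Baire's theorem, the inequality fails infinitely often for each $f$ in a dense set.

### 4.2 Optimal rate of bandwidth and CPE

Let $\mathcal P$ be the class of distributions satisfying A1 and A2, and put

$$\mathrm{CPE}_n(P)=P(T_N^-\le\theta\le T_N^+)-(1-\alpha).$$

Write $\nu=1$ for one-sided inference and $\nu=2$ for two-sided inference. Define

$$\lambda_n^*=\frac{(\log n)^3}{(\log\log n)^2},\qquad\rho_n=(\lambda_n^*)^{1/2}\left(\lambda_n^*/n\right)^{b/d}.$$

**Theorem 4.** *Let A3 hold.*

*(i) For all $p$ and $\alpha$, the tables of Theorem 2(i), with $\kappa=1/2$, and Theorem 2(iii) satisfy, uniformly over $\mathcal P$,*

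$$|\mathrm{CPE}_n(P)|\le\exp\{-(c_*-o(1))L(\lambda)\}+C(\lambda^{1/2}h^b)^\nu.\tag{4}$$

*If $h^d=C_1\lambda_n^*/n$ with $C_1$ sufficiently large, the right side is $O(\rho_n^\nu)$.*

*(ii) Let $\alpha\notin\mathcal E_p$, and if $\nu=2$ let $p\notin\mathcal N$. For every rule of level $\alpha$ and every bandwidth sequence satisfying A3,*

$$\limsup_{n\to\infty}\ \rho_n^{-\nu}\sup_{P\in\mathcal P}|\mathrm{CPE}_n(P)|>0 .$$

#### Discussion: comparison with IDEAL

The following rates omit logarithmic factors.

| Method | One-sided CPE | Two-sided CPE |
|---|---|---|
| IDEAL (Kaplan, 2012, Theorem 3) | $n^{-2b/(2b+3d)}$ | $n^{-b/(b+d)}$ |
| Calibrated IDEAL (Goldman and Kaplan, 2017, Theorem 6) | $n^{-3b/(2b+4d)}$ | $n^{-6b/(4b+5d)}$, for the median |
| Theorem 4 | $n^{-b/d}$ | $n^{-2b/d}$ |

For $b=2$ and $d=1$, the two-sided entries are $n^{-2/3}$, $n^{-12/13}$, and $n^{-4}$.

The last rate uses only about $\lambda_n^*$ observations, so the interval is long. At the bandwidth recommended by Kaplan (2012), the bias term in (4) has the same order as the CPE of IDEAL, and (4) gives no gain in rate. Below that bandwidth, the interpolation error of IDEAL grows, whereas the order of (4) keeps falling until $\lambda$ is polylogarithmic. The polynomial size of the CPE-optimal local sample is thus a consequence of interpolating. With our tables, a practical bandwidth has to balance bias against length.

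#### Discussion: scope of the lower bounds

The lower bounds concern rules as in Definition 1, which depend only on the local responses and not on $n$ or $h$. An auxiliary random number can remove $\mathrm{CPE}_0$ entirely. Procedures that imitate one, using the covariates or the order of the observations (compare Korn, 1987), are outside the class. For interpolated rules the bounds are worst cases over $\mathcal F$, and we make no claim at a fixed smooth $F$.

We do not identify $\mathcal E_p$, so we cannot certify that a particular level such as $0.05$ lies outside it. The two-sided constants in Theorems 2(iii) and 3(iii) do not match. The two-sided argument also does not cover $p=1/2$. For symmetric median tables, with $l_m=m+1-k_m$, Theorem 3(i) applies instead at level $\alpha/2$.

## 5 Conclusion

In local quantile inference, the randomness of the sample size can do nearly all the work of randomization. Ordinary order statistics with suitably rounded ranks cover the window quantile with an error smaller than every power of the local sample size, for any continuous response. For one-sided rules, at all but countably many levels, the best worst-case exponent is $c_*\lambda^{1/3}(\log\lambda)^{2/3}$. These results are asymptotic, and we have not studied the tables numerically.

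## References

Beran, R. and Hall, P. (1993). Interpolated nonparametric prediction intervals and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 55:643–652.

Borwein, P. and Erdélyi, T. (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal*, 46:1323–1346.

Bugni, F. A., Canay, I. A., and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28:2998–3022.

Chen, S. X. and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Annals of Statistics*, 21:1166–1181.

Cousins, R. D., Hymes, K. E., and Tucker, J. (2010). Frequentist evaluation of intervals estimated for a binomial parameter and for the ratio of Poisson means. *Nuclear Instruments and Methods in Physics Research A*, 612:388–398.

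Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158:679–710.

De, A., O'Donnell, R., and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Gerzon, M. A. and Craven, P. G. (1989). Optimal noise shaping and dither of digital signals. 87th Convention of the Audio Engineering Society.

Goldman, M. and Kaplan, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *Journal of Econometrics*, 196:331–346.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56:1608–1630.

Güntürk, C. S. and Li, W. (2023). Approximation with one-bit polynomials in Bernstein form. *Constructive Approximation*, 57. arXiv:2112.09183.

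Ho, Y. H. S. and Lee, S. M. S. (2005). Calibrated interpolated confidence intervals for population quantiles. *Biometrika*, 92:234–241.

Hutson, A. D. (1999). Calculating nonparametric confidence intervals for quantiles using fractional order statistics. *Journal of Applied Statistics*, 26:343–353.

Kaplan, D. M. (2012). IDEAL inference on conditional quantiles via interpolated duals of exact analytic L-statistics. Working paper, UC San Diego.

Korn, E. L. (1987). Data-randomized confidence intervals for discrete distributions. *Communications in Statistics: Theory and Methods*, 16:705–715.

Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Szegő, G. (1922). Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 88–91.

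## A Lemma 1 proof

For $0\le s\le m$, define

$$t^\pm_{m,s}=\lim_{\varepsilon\downarrow0}T_m^\pm(\underbrace{\varepsilon,\dots,\varepsilon}_{s},1+\varepsilon,\dots,1+\varepsilon).$$

By monotonicity these limits exist and are nonincreasing in $s$. Choose $\xi\in(0,1)$ different from all of these countably many numbers. Set

$$k_m=\min\{s:t^+_{m,s}<\xi\},\qquad l_m=\min\{s:t^-_{m,s}<\xi\},$$

where an empty minimum is $m+1$. Then $l_m\le k_m$, and $l_m=0$ for a one-sided rule.

Let $F_*$ be a normal distribution with $F_*(\xi)=p$. For $j>1/\xi$, let $U_j$ be a distribution with a smooth density supported in $(0,1/j)$. Put

$$F_{j,q}(y)=(1-1/j)\{qU_j(y)+(1-q)U_j(y-1)\}+F_*(y)/j.$$

This distribution belongs to $\mathcal F$, is affine in $q$, and has the stated value at $\xi$.

With probability $(1-1/j)^m\to1$, none of the $m$ draws comes from $F_*$. Given this event, the number $s$ of draws in $(0,1/j)$ is binomial$(m,q)$. Symmetry and monotonicity give

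$$t^\pm_{m,s}\le T_m^\pm\le T_m^\pm(\underbrace{1/j,\dots,1/j}_{s},1+1/j,\dots,1+1/j).$$

The right side decreases to $t^\pm_{m,s}\ne\xi$. So for large $j$, we have $T_m^+<\xi$ exactly when $s\ge k_m$, and $T_m^->\xi$ exactly when $s<l_m$. This proves the two limits. Since $\xi$ is the $p$-quantile of $F_{j,p}$, the bounds in Definition 2 pass to the table. ∎

## B Theorem 2 proof

### Binomial estimates

Let $\sigma^2=mq(1-q)$ and $x=(k-mq)/\sigma$. The Berry–Esseen theorem and the local limit theorem (Petrov, 1975, Chapters V and VII) give

$$B_m(k;q)=1-\Phi(x)+O(m^{-1/2}),\qquad\sigma P(S_{m,q}=k)=\phi(x)+O(m^{-1/2}).\tag{5}$$

Both hold uniformly in the integer $k$ and in $q$ in a compact subset of $(0,1)$. Direct differentiation gives

$$
\begin{aligned}
\partial_qB_m(k;q)&=mP(S_{m-1,q}=k-1),\\
\partial_q^2B_m(k;q)&=mP(S_{m-1,q}=k-1)\,\frac{k-1-(m-1)q}{q(1-q)} .
\end{aligned}\tag{6}
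$$

The second derivative also equals $m(m-1)$ times the difference of two adjacent point probabilities of $S_{m-2,q}$. By Fourier inversion, that difference is at most $\int_{-\pi}^{\pi}|\omega|e^{-cm\omega^2}d\omega=O(1/m)$ in absolute value. Thus, for every table and with the same uniformity,

$$|a_m'(q)|\le C\sqrt m,\qquad|a_m''(q)|\le Cm.\tag{7}$$

Below, $\sigma_m=\sqrt{mp(1-p)}$.

### Averaging over the local sample size

**Lemma 5.** *Let $W(\lambda)$ be a positive multiple of $L(\lambda)$ or of $\lambda^{1/3}$, and let $A_m\sim W(m)$. Suppose that for $m\ge m_0$, $j\ge0$, and $|\omega|\le\pi$,*

$$|H_{m,j}|\le C\sqrt m\,e^{-j/\sqrt m},\qquad|H_m(e^{i\omega})|\le C\sqrt m\,\exp\{-(A_m-m\omega^2/2)_+\}.\tag{8}$$

*Let $(v_m)$ be bounded, and let $\epsilon_M=\sum_{m=m_0}^Mv_mH_{m,M-m}$ for $M\ge m_0$, with arbitrary fixed values for $M<m_0$. Then*

$$|E\epsilon_N|\le\exp\{-(1-o(1))W(\lambda)\}\quad\text{as }\lambda\to\infty,\ P_C\to0.$$

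*Proof.* Write $J_m=\sum_{j\ge0}H_{m,j}P(N=m+j)$. Then

$$E\epsilon_N=\sum_{m\ge m_0}v_mJ_m+O(P(N<m_0)),$$

and the last term is $O(e^{-c\lambda})$. Fix a small $\delta>0$, and split the sum into three ranges. Constants may depend on $\delta$.

For $m>(1+\delta)\lambda$, Chernoff's bound gives $|J_m|\le C\sqrt m\,P(N\ge m)\le C\sqrt m\,e^{-cm}$. These terms sum to $O(e^{-c\lambda})$.

For $m<(1-\delta)\lambda$, either $N<(1-\delta/2)\lambda$ or $N-m\ge\delta\lambda/2$. The first bound in (8) therefore gives

$$|J_m|\le C\sqrt\lambda\left(e^{-c\lambda}+e^{-\delta\sqrt\lambda/2}\right).$$

These terms sum to $O(e^{-c\sqrt\lambda})$.

For the remaining $O(\lambda)$ values of $m$, use

$$J_m=\frac1{2\pi}\int_{-\pi}^{\pi}H_m(e^{i\omega})e^{im\omega}\,Ee^{-i\omega N}\,d\omega,\qquad|Ee^{-i\omega N}|\le e^{-\lambda(1-P_C)(1-\cos\omega)}.$$

Suppose $P_C\le\delta$. For $|\omega|>\delta$, the characteristic function is $O(e^{-c\lambda})$. For $|\omega|\le\delta$, it is at most $\exp\{-(1-\delta)^3m\omega^2/2\}$ in modulus. Since $(A-x)_++tx\ge tA$ for $t\in[0,1]$, the second bound in (8) yields

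$$|J_m|\le C\sqrt\lambda\left(e^{-(1-\delta)^3A_m}+e^{-c\lambda}\right).$$

We have $\log\lambda=o(W(\lambda))$ and $W(\lambda)=o(\sqrt\lambda)$. Summing the three ranges and letting $\delta\downarrow0$ proves the lemma. ∎

### Part (i)

*The filters.* For large $m$, put

$$R=\log\frac{m^\kappa}{\log^4m},\qquad A=\left(9\pi^2mR^2/8\right)^{1/3},\qquad\omega_0=\sqrt{2A/m}.$$

Define $\psi(\omega)=(A-m\omega^2/2)_+$ on $[-\pi,\pi]$, and extend it periodically. Its mean is $2A\omega_0/(3\pi)=R$. Its Fourier coefficients $\hat\psi_j$ are real. Let

$$g(z)=R+2\sum_{j\ge1}\hat\psi_jz^j,\qquad\tilde H(z)=(1-z)^2e^{R-g(z)},\qquad H_m(z)=\tilde H\big(e^{-1/\sqrt m}z\big).$$

Then $H_m(0)=1$. The real part of $g$ is the Poisson integral of $\psi$, so it is nonnegative.

To bound the coefficients, let $u_j=j\hat\psi_j$. These are the Fourier coefficients of $-i\psi'$, and $u_0=0$. We have

$$(1-z)^2zg'(z)=2u_1z+2\sum_{j\ge2}(u_j-2u_{j-1}+u_{j-2})z^j.$$

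The second differences are Fourier coefficients of $-i(1-e^{i\omega})^2\psi'(\omega)$. This function has modulus at most $m\omega_0^3=3\pi R$. Also $|u_1|\le R$. By Parseval's identity, $(1-z)^2g'$ has norm at most $CR$ in the Hardy space $H^2$. Hence $\tilde H'$ has norm at most $e^R(4+CR)$. For large $m$, it follows that

$$|H_{m,j}|\le\frac{m^\kappa}{j\log^2m}\,e^{-j/\sqrt m}\qquad(j\ge1).\tag{9}$$

Next, $\psi$ is Lipschitz with constant $m\omega_0$. The Poisson kernel at radius $e^{-1/\sqrt m}$ has first absolute moment $O(m^{-1/2}\log m)$. On the circle of that radius, therefore,

$$|\operatorname{Re}g-\psi|\le C\sqrt A\log m=o(A).$$

Since also $\operatorname{Re}g\ge0$ and $e^R\le\sqrt m$, both bounds in (8) hold, with $A_m=A-C\sqrt A\log m\sim c(\kappa)L(m)$.

*Stability of the recursion.* The values $B_m(k;p)$ run from one to zero with gaps $O(m^{-1/2})$. So there is a constant $C_0$ such that $|v_m|\le C_0m^{-1/2}$ whenever $\alpha+w_m\in[0,1]$. If this bound on $v_m$ holds for $m_0\le m<M$, then (9) gives

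$$|w_M|\le C_0\sum_{m=2}^{M-1}\frac{m^{\kappa-1/2}}{(M-m)\log^2m}\le C\,\frac{M^{\kappa-1/2}}{\log M}.\tag{10}$$

The last inequality follows by splitting the sum at $M/2$, and its constant does not depend on $m_0$.

Choose $m_0$ so large that the right side of (10) is at most $\min\{\alpha,1-\alpha\}$ for all $M\ge m_0$. Induction then gives (10) and $|v_M|\le C_0M^{-1/2}$ for every $M\ge m_0$. Since $\epsilon_M=v_M+w_M$, the table has level $\alpha$ and tolerance $\kappa$. Lemma 5 completes the proof of (i).

### Part (ii)

For $\beta\in[0,1]$, consider

$$G_\beta(z)=\frac{(1-z)^2}{1-3z/4}\exp\left(-\frac{\beta z}{1-z}\right).$$

In the unit disc,

$$\operatorname{Re}\frac z{1-z}=\frac{1-|z|^2}{2|1-z|^2}-\frac12\ge-\frac12.\tag{11}$$

Hence $G_\beta$ and $G_\beta'$ are bounded there, uniformly in $\beta$. Dominated convergence on the unit circle gives $G_\beta'\to G_0'$ in $H^2$ as $\beta\to0$. By Cauchy–Schwarz, the Taylor coefficients of $G_\beta$ converge to those of $G_0$ in $\ell^1$.

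Now

$$G_0(z)=(1-z)-\frac z4\cdot\frac{1-z}{1-3z/4},$$

and the coefficients of the last fraction have $\ell^1$ norm two. So those of $G_0$ have norm at most $5/2$. Fix $\beta\in(0,1]$ so small that the coefficients $g_j$ of $G_\beta$ satisfy $\sum_j|g_j|\le3$. Since $G_\beta'\in H^2$, we also have $jg_j\to0$.

Set $H_m(z)=G_\beta(e^{-m^{-1/3}}z)$. For large $m$ and $|\omega|\le m^{-1/3}$, (11) gives

$$|H_m(e^{i\omega})|\le C\exp(-\beta m^{1/3}/4).$$

For larger $|\omega|$, we have $m\omega^2/2\ge\beta m^{1/3}/4$. Thus (8) holds with $A_m=\beta m^{1/3}/4$.

We have $|H_{m,j}|\le|g_j|$, and

$$\sqrt M\sum_{j=0}^{M-1}\frac{|g_j|}{\sqrt{M-j}}\to\sum_j|g_j|\le3.\tag{12}$$

To see this, use dominated convergence for $j\le M/2$, and $g_j=o(1/M)$ for $j>M/2$. The induction from part (i) now gives $v_M,w_M=O(M^{-1/2})$ when $m_0$ is large. The table therefore has tolerance zero, and Lemma 5 gives the error bound with $c=\beta/5$.

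It remains to locate the ranks. Put $s_m=\phi(z_{1-\alpha})/\sigma_m$. By (5), the gaps between values of $B_m(\cdot\,;p)$ within $o(1)$ of $\alpha$ are $(1+o(1))s_m$. Since $w_m\to0$, nearest rounding gives $|v_m|\le(1/2+o(1))s_m$. The argument for (12), applied to (3), then gives

$$|\epsilon_M|\le(3/2+o(1))s_M.$$

Let $k$ satisfy $B_M(k;p)\ge\alpha>B_M(k+1;p)$. Any rank outside $\{k-1,k,k+1,k+2\}$ has error at least $(2-o(1))s_M$. So $k_M$ belongs to this set for large $M$. Hutson's rank lies in $[k,k+1)$, which proves (ii).

### Part (iii)

For a pair of ranks $(k,l)$, let

$$V_m(k,l)=\big(a_m(p)-\alpha,\ a_m'(p)\big).$$

On $\mathbb R^2$, use the norm $\|(x_1,x_2)\|_m=\max\{|x_1|,|x_2|/\sqrt m\}$. It is nonincreasing in $m$.

Put $x=(k-mp)/\sigma_m$ and $y=(l-mp)/\sigma_m$. By (5) and (6), dividing the second coordinate of $V_m(k,l)$ by $\sqrt m$ gives $\Psi(x,y)+O(m^{-1/2})$, where

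$$\Psi(x,y)=\left(1-\Phi(x)+\Phi(y)-\alpha,\ \frac{\phi(x)-\phi(y)}{\sqrt{p(1-p)}}\right).$$

Let $z=z_{1-\alpha/2}>0$. Then $\Psi(z,-z)=0$, and the Jacobian determinant there is $2z\phi(z)^2/\sqrt{p(1-p)}\ne0$. So $\Psi$ has a smooth local inverse.

There is therefore an $r_0>0$ with the following property. Given $w=(w_1,w_2)$ with $\|w\|_m\le r_0$, take $(x,y)=\Psi^{-1}(w_1,w_2/\sqrt m)$, and round $mp+x\sigma_m$ and $mp+y\sigma_m$ to integers. For large $m$, the resulting ranks satisfy $0\le l<k\le m+1$ and

$$\|V_m(k,l)-w\|_m\le C_0m^{-1/2}.$$

Run (2) with this choice of ranks, with vector errors $v_M=V_M(k_M,l_M)-w_M$, and with the filters of part (i) for $\kappa=1/2$. Because $\|v_m\|_M\le\|v_m\|_m$ for $m\le M$, the calculation in (10) gives $\|w_M\|_M\le C/\log M$. The induction closes for large $m_0$.

Since $\|w_M\|_M\to0$, the standardized ranks tend to $(z,-z)$, so the table has level $\alpha$. Both coordinates of $v_m$ are bounded. Applying Lemma 5 to each proves (iii). ∎

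## C Theorem 3 proof

We first work with a Poisson sample size. The idea is that two sufficiently accurate tables cannot differ for the first time at a large index. Such a table is then determined by finitely many of its entries.

### Separation

**Lemma 6.** *For each $\eta\in(0,1)$, the following holds for all sufficiently large $M$. Let $1\le K\le M^7$. Let $(D_m)$ be real, with $D_m=0$ for $m<M$, $|D_M|=1$, and $|D_m|\le K$ for all $m$. Put $\mathcal D(\lambda)=e^{-\lambda}\sum_mD_m\lambda^m/m!$. Then, for every real $\Delta$,*

$$|\Delta|+\int_0^\infty|\mathcal D(\lambda)-\Delta|\,d\lambda>e^{-A},\qquad A=(1+\eta)\left\{\frac{9\pi^2}8M\log^2\frac{4K}\eta\right\}^{1/3}.$$

*Proof.* Suppose the left side is at most $e^{-A}$. For $|\zeta|>1$, define

$$G(\zeta)=(1-1/\zeta)^2\sum_{j\ge0}D_{M+j}\zeta^{-j}.$$

This function is analytic, including at infinity, and $|G(\infty)|=1$.

*A bound outside a disc.* If $|\zeta+\eta|\ge1+\eta$, then $|\zeta|^2-1\ge2\eta(1-\operatorname{Re}\zeta)$. It follows that $|\zeta-1|^2\le(1+1/\eta)(|\zeta|^2-1)$. For such $\zeta\ne1$,

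$$|G(\zeta)|\le\frac{K|\zeta-1|^2}{|\zeta|(|\zeta|-1)}\le2K(1+1/\eta)\le4K/\eta.\tag{13}$$

*A bound on a segment.* For $\operatorname{Re}\zeta>1$, termwise integration gives

$$\sum_mD_m\zeta^{-m-1}=\frac\Delta{\zeta-1}+\int_0^\infty(\mathcal D(\lambda)-\Delta)e^{-(\zeta-1)\lambda}\,d\lambda.$$

In this half-plane $|\zeta-1|\le|\zeta|$, so $|G(\zeta)|\le|\zeta|^{M+1}e^{-A}$. Put $t_0=\sqrt{2A/(M+1)}$, which tends to zero uniformly in $K$. By continuity,

$$\log|G(1+it)|\le-A(1-t^2/t_0^2),\qquad0<|t|\le t_0.\tag{14}$$

*Harmonic measure.* Let $\Omega$ be the complement, in the Riemann sphere, of

$$\{\zeta:\ |\zeta+\eta|\le|1+\eta+it_0|,\ \operatorname{Re}\zeta\le1\}.$$

This set contains the disc $|\zeta+\eta|\le1+\eta$, so (13) holds throughout $\Omega$. The boundary of $\Omega$ consists of a circular arc and the chord from $1-it_0$ to $1+it_0$. Let $\mu$ be harmonic measure on this boundary, seen from infinity. Since $\log|G|$ is subharmonic and bounded above, (13) and (14) give

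$$0=\log|G(\infty)|\le\log(4K/\eta)-A\int_{\text{chord}}(1-t^2/t_0^2)\,d\mu.\tag{15}$$

To compute the integral, put $\beta=\arctan\{t_0/(1+\eta)\}$ and $\gamma=\pi/(\pi+\beta)$. The map

$$Z(\zeta)=\frac{\zeta-1+it_0}{\zeta-1-it_0}$$

sends $\Omega$ onto the sector $-\beta<\arg Z<\pi$. It sends infinity to $1$, and $1+it$ to $-r$, where $r=(t_0+t)/(t_0-t)$. Hence $(e^{i\beta}Z)^\gamma$ maps $\Omega$ onto the upper half-plane, infinity to $e^{i\gamma\beta}$, and $1+it$ to $-x$, where $x=r^\gamma$.

Since $1-t^2/t_0^2=4r/(1+r)^2$, the Poisson kernel of the half-plane gives

$$\int_{\text{chord}}(1-t^2/t_0^2)\,d\mu=\frac{\sin\gamma\beta}\pi\int_0^\infty\frac{4x^{1/\gamma}}{(1+x^{1/\gamma})^2}\,\frac{dx}{x^2+2x\cos\gamma\beta+1}.$$

As $t_0\to0$, dominated convergence shows that the last integral tends to $\int_0^\infty4x(1+x)^{-4}dx=2/3$. The term subtracted in (15) is therefore

$$(1+o(1))\frac{2At_0}{3\pi(1+\eta)}=(1+o(1))(1+\eta)^{1/2}\log(4K/\eta).$$

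For large $M$, this contradicts (15). ∎

### The null set of quantile indices

Let $J$ and $I$ be nonempty integer intervals in $\{0,\dots,M\}$, with $J$ entirely to the left of $I$. Consider

$$\log\frac{P(S_{M,p}\in I)}{P(S_{M,p}\in J)}\tag{16}$$

as a function of the log odds of $p$. Its derivative is

$$E(S_{M,p}\mid S_{M,p}\in I)-E(S_{M,p}\mid S_{M,p}\in J)\ge1.$$

So (16) has absolute value at most $M^{-6}$ on a set of log odds of measure at most $2M^{-6}$. There are at most $(M+1)^4$ pairs $(I,J)$. By the Borel–Cantelli lemma, there is a null set $\mathcal N$ with the following property. If $p\notin\mathcal N$ and $M$ is large, then (16) exceeds $M^{-6}$ in absolute value for every pair.

### Countability

Fix $p$. For a table, let

$$\bar a(\lambda)=e^{-\lambda}\sum_ma_m(p)\lambda^m/m!.$$

We define countably many families of pairs consisting of a table and a number $\alpha$. Each family has integer parameters $r,r'\ge3$ and a function $W$, and it requires

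$$|\bar a(\lambda)-\alpha|\le e^{-W(\lambda)}\qquad\text{for all }\lambda\ge r'.\tag{17}$$

The remaining requirements are of three types.

- **Type 1.** The table is one-sided, and for $m\ge r$ it satisfies $1/r\le a_m(p)\le1-1/r$ and $|a_m(p)-\alpha|\le rm^{\kappa-1/2}$. Here $\kappa\in(0,1/2]$ is rational, and $W=cL$ for a rational $c>c(\kappa)$.
- **Type 2.** The same conditions hold with $\kappa=0$, and $W(\lambda)=\Gamma_r\lambda^{1/3}$. The constant $\Gamma_r$, chosen below, depends only on $r$ and $p$.
- **Type 3**, used only if $p\notin\mathcal N$. For $m\ge r$, we have $l_m<mp<k_m$, and both tail probabilities in (1) at $q=p$ are at least $1/r$. Here $W=8.5L$.

**Lemma 7.** *Each of these families is finite.*

*Proof.* By (17), a table determines its $\alpha$. Consider two members whose tables first differ at a large index $M$, and mark the second with tildes. Put

$$D_m=a_m(p)-\tilde a_m(p),\qquad\Delta=\alpha-\tilde\alpha,$$

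and define $\mathcal D$ as in Lemma 6. All estimates below are uniform over the family.

*The first difference is not small.* In all three types, the standardized ranks of the finite endpoints are bounded, by (5). In Types 1 and 2, $|D_M|$ is at least one binomial point probability at such a rank. Hence $|D_M|\ge c_rM^{-1/2}$, where $c_r>0$ depends only on $r$ and $p$.

In Type 3,

$$D_M=\pm P(S_{M,p}\in I)\pm P(S_{M,p}\in J).$$

Here $I$ is the integer interval between the two upper ranks, and $J$ is the one between the two lower ranks. At least one is nonempty, and each nonempty one has probability at least $c_rM^{-1/2}$. If both are nonempty, the bound on (16) shows that their probabilities differ by at least $c_rM^{-13/2}$. So $|D_M|\ge c_rM^{-13/2}$ in every case.

*The averaged difference is small.* Fix $\eta\in(0,1)$ and put $\lambda_1=(1-\eta)M$. For $\lambda\le\lambda_1$, a Poisson tail bound gives $|\mathcal D(\lambda)|\le e^{-c_\eta M}$, because $D_m=0$ for $m<M$. For $\lambda\ge\lambda_1$, (17) gives $|\mathcal D(\lambda)-\Delta|\le2e^{-W(\lambda)}$.

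Both bounds apply at $\lambda_1$, so $|\Delta|\le3e^{-W(\lambda_1)}$. Also $W(\lambda)\ge W(\lambda_1)(\lambda/\lambda_1)^{1/3}$ for $\lambda\ge\lambda_1$. It follows that

$$|\Delta|+\int_0^\infty|\mathcal D(\lambda)-\Delta|\,d\lambda\le CMe^{-W(\lambda_1)}.\tag{18}$$

*The two estimates are incompatible.* In Types 1 and 2,

$$\sup_m|D_m|\le2rM^{\kappa-1/2}+|\Delta|\le3rM^{\kappa-1/2}.$$

Thus $\sup_m|D_m|/|D_M|\le K$, with $K=(3r/c_r)M^\kappa$. In Type 3 we may take $K=M^7$. Divide $D_m$ and $\Delta$ by $|D_M|$ and apply Lemma 6. Together with (18), it gives

$$W((1-\eta)M)\le(1+\eta)\left\{\frac{9\pi^2}8M\log^2\frac{4K}\eta\right\}^{1/3}+O(\log M).\tag{19}$$

In Type 1, choose $\eta$ with $c(1-\eta)^{1/3}>(1+\eta)c(\kappa)$. Then (19) fails for all large $M$. The same argument works in Type 3, because $c(7)<8.2$. In Type 2, $K$ is a constant depending only on $r$ and $p$. Taking $\eta=1/2$ and $\Gamma_r$ sufficiently large again makes (19) fail for all large $M$.

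In each family, therefore, distinct tables must differ before some fixed index. There are only finitely many possible initial segments of that length. ∎

Let $\mathcal E_p$ be the set of all $\alpha$ that occur in any of the families. By Lemma 7, it is countable.

### From binomial to Poisson sample sizes

**Lemma 8.** *Let A3 hold, and let $W$ be a positive multiple of $L(\lambda)$ or of $\lambda^{1/3}$. Suppose a table attains $W$. Then, for each $\delta\in(0,1)$ and all large $\lambda$,*

$$|\bar a(\lambda)-\alpha|\le e^{-(1-\delta)W(\lambda)}.$$

*Proof.* Let $f_*=(\underline f+\overline f)/2$ and $P_n=f_*\operatorname{vol}(C_{h_n})$. Given a large $\lambda$, let $n$ be the largest integer with $nP_n\le\lambda$. Since $P_{n+1}\le P_n$, we have $n\le\lambda/P_n<n+1$.

Let $n'$ be Poisson with mean $\lambda/P_n$. Given $n'$, let $N$ be binomial$(n',P_n)$. Then $N$ is Poisson with mean $\lambda$.

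Fix a small $\varepsilon>0$. Except on an event of probability $O(e^{-cn})$, we have $|n'/n-1|\le\varepsilon$. In that case A3 implies $|P_n/P_{n'}-1|\le\varepsilon$. Hence $P_n=f\operatorname{vol}(C_{h_{n'}})$ for some $f\in[\underline f,\overline f]$, and the assumed bound applies conditionally on $n'$. Moreover, $n'P_n\ge(1-2\varepsilon)\lambda$. Therefore

$$|\bar a(\lambda)-\alpha|\le e^{-W((1-2\varepsilon)\lambda)}+O(e^{-cn}).$$

Since $n\ge\lambda-1$, a sufficiently small $\varepsilon$ gives the claim. ∎

### Completion of the proof

Take a rule of level $\alpha\notin\mathcal E_p$, and the table supplied for it by Lemma 1. Since $N\le n$, the limits in that lemma can be averaged over $N$. So the table's $\mathrm{CPE}_0$ is at most the rule's, and the table attains whatever the rule attains.

For (i), suppose the rule attains $cL$ with $c>c(\kappa)$. Choose rationals $\kappa'\in[\kappa,1/2]$ and $c'$ with $c(\kappa')<c'<c$. By Lemma 8, the table belongs to a Type 1 family with parameters $\kappa'$ and $c'$, for large $r$ and $r'$. This contradicts $\alpha\notin\mathcal E_p$.

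For (ii), choose $r$ so that the table satisfies the Type 2 conditions on $a_m(p)$. If the rule attained $2\Gamma_r\lambda^{1/3}$, Lemma 8 would give (17) for some $r'$, which is again a contradiction.

For (iii), level $\alpha$ and (5) imply that the standardized ranks tend to $\pm z_{1-\alpha/2}$. The Type 3 conditions on the ranks therefore hold for large $r$. If the rule attained $9L$, Lemma 8 would give (17) with $W=8.5L$, a contradiction. ∎

## D Theorem 4 proof

### Upper bound

Let $q=F_h(\theta)$. By (1), $\mathrm{CPE}_n(P)=\alpha-Ea_N(q)$, and A2 gives $|q-p|\le c_Bh^b$. From (7),

$$|Ea_N(q)-Ea_N(p)|\le C\sqrt\lambda\,|q-p|$$

and

$$|Ea_N(q)-Ea_N(p)-(q-p)Ea_N'(p)|\le C\lambda(q-p)^2.$$

The first inequality and Theorem 2(i) give (4) for $\nu=1$. The second and Theorem 2(iii) give it for $\nu=2$.

Finally, $L(t\lambda_n^*)\sim(9t)^{1/3}\log n$ for each fixed $t>0$. By A1, $\lambda\asymp nh^d$ uniformly over $\mathcal P$. For $h^d=C_1\lambda_n^*/n$ with $C_1$ large, the first term in (4) is thus $O(n^{-2b/d})$. The second is $O(\rho_n^\nu)$.

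### Lower bound

Suppose that $\sup_{\mathcal P}|\mathrm{CPE}_n|=o(\rho_n^\nu)$. Take the table, the point $\xi$, and the distributions $F_{j,q}$ of Lemma 1.

*Reduction to the table.* Let $X$ have constant density $f\in[\underline f,\overline f]$ on $C_{h_0}$. Given $X=x$, let $Y$ have distribution $F_{j,q(x)}$, where

$$q(x)=p+t\min\{\|x\|_2,1\}^b.$$

Then $\theta=\xi$. For $|t|$ below a fixed positive constant, these distributions belong to $\mathcal P$. Since $F_{j,q}$ is affine in $q$, for small $h$ we have $F_h=F_{j,q}$ with $q=p+c_1th^b$, where $c_1>0$ depends only on $b$, $d$, and the norm. Letting $j\to\infty$ for each fixed $n$ gives

$$|Ea_N(q)-\alpha|=o(\rho_n^\nu),\tag{20}$$

uniformly over $f\in[\underline f,\overline f]$ and $|q-p|\le c_2h^b$, for some $c_2>0$.

*Bias forces a small local sample.* Because the table has level $\alpha$, its standardized ranks converge. The limit is $z_{1-\alpha}$ if $\nu=1$, and the limits are $\pm z_{1-\alpha/2}$ if $\nu=2$. By (5) and (6), there is a small $c_3>0$ such that, for large $\lambda$, the $\nu$th derivative satisfies

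$$a_m^{(\nu)}(q)\ge c\lambda^{\nu/2}\qquad\text{for }\lambda/2\le m\le2\lambda,\quad|q-p|\le c_3\lambda^{-1/2}.$$

For $\nu=2$, both tails contribute positively. Indeed, $k_m-1-(m-1)q$ is positive, $l_m-1-(m-1)q$ is negative, and both have order $\sqrt m$.

By (7) and Chernoff's bound, values of $N$ outside $[\lambda/2,2\lambda]$ contribute $o(1)$ to the expectation. Hence $Ea_N^{(\nu)}(q)\ge c\lambda^{\nu/2}$ on the same range of $q$.

Let $\Delta=\min\{c_2h^b,c_3\lambda^{-1/2}\}$. Take the first difference of $Ea_N(q)$ at $p$ with step $\Delta$ if $\nu=1$, and the centered second difference if $\nu=2$. It is at least $c(\sqrt\lambda\,\Delta)^\nu$, while (20) says that it is $o(\rho_n^\nu)$. Since $\rho_n\to0$, we obtain $\sqrt\lambda\,h^b=o(\rho_n)$. As $\lambda\asymp nh^d$, this means that $\lambda=o(\lambda_n^*)$.

*A small local sample contradicts Theorem 3.* We now have $L(\lambda)=o(\log n)$, uniformly in $f$. Also $\rho_n^\nu\le n^{-b/(2d)}$ for large $n$. So (20) at $q=p$ shows that the table attains $9L$. This contradicts Theorem 3(i) when $\nu=1$, and Theorem 3(iii) when $\nu=2$. ∎
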